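# HORIZON COLLAPSE IN BRANCHED META-ROLLOUTS AND A HEAVY-TAILED REMEDY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based meta-reinforcement learning trains history-dependent policies on short model rollouts that branch from real histories. Existing analyses bound the error of the resulting branched return, but do not describe the policy that maximizes it. We show that this policy uses its own past actions to locate the branch point. With a fixed rollout length, it then behaves in deployment as though the rollout were always about to end. This happens in a two-state environment with a perfect model, for every length $k\ge3$ and every full-support data policy, although the stationary Markov maximizer of the same objective is optimal. For uniform data and an exact model, we determine the worst-case regret of every rollout-length distribution up to absolute constants. One heavy-tailed distribution, of mean less than two, attains the optimal order, which is logarithmic in the horizon. For arbitrary full-support data and inaccurate models, its regret is polylogarithmic, apart from terms linear in the model error.

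## 1 INTRODUCTION

Model-based reinforcement learning (RL) saves real samples by training a policy on simulated ones. Because model errors accumulate, the simulations are usually kept short and started from real data (Sutton, 1991; Janner et al., 2019). Hiraoka et al. (2021) brought these branched rollouts to meta-RL, where a **meta-policy** and a **meta-model** read the history in order to infer a hidden task. They defined the return of branched meta-rollouts, bounded its distance from the true return, and made it the objective of their method, M3PO.

Their analysis treats histories as the states of a Markov decision process (MDP). A history, however, records evidence about which policy produced each of its parts. *A meta-policy can therefore work out how long its rollout has been running.* In this paper, we ask what the maximizer of the branched return does with this information.

Consider an agent that can either *consume*, earning about $1/2$ now, or *invest*, earning $1$ at the next step. In a rollout of length $k$, it should invest $k-1$ times and then consume. Suppose that the real data were collected by coin flipping. A maximizer counts how many consecutive recent actions agree with its own choices, and consumes whenever the count is at least $k-1$. In deployment, all actions are its own. After $k-1$ steps, it never invests again.

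We discuss earlier work in Section 2 and set up the problem in Sections 3 and 4. Section 5 analyses the maximizer, and Section 6 gives a remedy. All proofs are in the appendix.

Our contributions are as follows, where $H=1/(1-\gamma)$ and $A$ is the number of actions. **1.** With a fixed length $k$ and uniform data, the maximizer plans with discount $\gamma/A$, up to an error exponentially small in $k$ (Theorem 1). In one environment, no choice of full-support data prevents a collapse of the horizon (Theorem 2). **2.** For uniform data and an exact model, we characterize the worst-case regret of every length distribution (Theorem 3). Exponential tails give $\Theta(H)$, and the best possible order is $\Theta(\log H)$. **3.** One distribution of mean less than two attains this order and has a guarantee for all full-support data policies and all models (Theorem 5). Memory is essential here: Markov maximizers have worst-case regret $\Omega(H/k)$ under every distribution of mean $k$ (Theorem 4).

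## 2 RELATED WORK

**Analyses of branched rollouts:** Janner et al. (2019), Hiraoka et al. (2021) and Fan & Ramadge (2021) bound the return discrepancy of a policy that stays near the data policy. Fan & Ramadge use geometric lengths and point out that very short rollouts produce short-sighted policies. Sims et al. (2024) find a failure under perfect models that is caused by untrained critic values. The failure studied here lies in the objective, and persists for every fixed length.

**Truncation and discounting:** The loss from planning with a prescribed short horizon has been bounded by Petrik & Scherrer (2008), Jiang et al. (2016) and Lefebvre & Durand (2024). We follow Jiang et al. in measuring difficulty by the variation of optimal values. Pardo et al. (2018) study agents that are told the remaining time. Random termination is equivalent to general discounting (Mandal et al., 2023), which can be time-inconsistent (Strotz, 1955; Lattimore & Hutter, 2014). That the slowest component eventually dominates a mixture of discounts is an idea of Weitzman (1998). In our setting, the starting time is hidden, and the policy's own actions determine its effective discount.

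**Heavy-tailed truncation:** Tallec & Ollivier (2017) combine heavy-tailed truncation with compensating weights to obtain unbiased gradients. We use no such weights. Our objective stays biased, yet its maximizer is nearly optimal.

## 3 PRELIMINARIES

**Partially observable environments:** The action and observation sets are finite, with $A\ge2$ actions. A history at time $t$ is $h_t=(o_0,a_0,\ldots,a_{t-1},o_t)$. Averaging over the hidden state, including the task, gives an observation law $p(o|h,a)$ and a bounded reward $r(h,a)$. We write $r_t=r(h_t,a_t)$.

A meta-policy is any conditional distribution $\pi(a|h)$. For $\gamma\in(0,1)$, let
$$R(\pi)=\mathbb E_{\pi,p}\sum_{t\ge0}\gamma^tr_t,\qquad \mathrm{Reg}(\pi)=R(\pi^*)-R(\pi),$$
where $\pi^*$ maximizes $R$. A history is *deployed* if it has positive probability under $(\pi,p)$.

**Data and model:** The data policy $\beta(a|h)$ may depend on the whole history. Throughout, it has full support. This covers replay buffers generated by any mixture of policies with exploration noise. Let $\mu(h)$ be the probability of $h$ under $(\beta,p)$. The meta-model is $q(o|h,a)$, and rewards are known.

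Let $Q$ and $V$ be the optimal $\gamma$-discounted value functions of the meta-model. Their span is measured by
$$D=\sup_{h,a}Q(h,a)-\inf_{h,a}Q(h,a).$$
It is small when no history or action confers a lasting advantage.

## 4 FORMULATING BRANCHED META-POLICY OPTIMIZATION

We allow the rollout length $K\ge1$ to be random, independently of everything else. Put
$$w_j=\Pr(K>j),\qquad W_t=w_0+\cdots+w_t,\qquad c_t=\gamma^t/W_t .$$

**Definition 1.** *Let $\mathbb E^{(s)}_\pi$ denote expectation when $h_s$ is drawn from $(\beta,p)$ and continued with $(\pi,q)$. The branched return is*
$$J(\pi)=\sum_{t\ge0}\gamma^t\sum_{s=0}^t\frac{w_{t-s}}{W_t}\,\mathbb E^{(s)}_\pi[r_t].\tag{1}$$

At each time, (1) averages over the rollouts that are still running. For $K\equiv k$, it is the return of Hiraoka et al., after removing their policy-independent first term and reindexing time. A **maximizer** maximizes $J$ over all meta-policies, unless a smaller class is specified. Our results apply to each epoch of the following procedure.

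---
**Algorithm 1** Exact branched meta-policy optimization

1: **for** each epoch **do**
2: &emsp;Collect real trajectories with exploration noise. Let $\beta$ be the resulting data policy.
3: &emsp;Fit the meta-model $q$.
4: &emsp;Set $\pi$ to a maximizer of $J$.

---

**Definition 2.** *For a deterministic $\pi$ and a history $h=h_t$ with prefixes $h_s$, put*
$$\nu_s=\mu(h_s)\prod_{u=s}^{t-1}\mathbf 1\{\pi(h_u)=a_u\}\,q(o_{u+1}|h_u,a_u),\qquad m_i=\sum_{s=0}^t\nu_s w_{t+i-s}.$$

Thus $m_i$ is the mass of the rollouts that reach $h$ and are still running $i$ steps later.

## 5 PERFORMANCE OF THE MAXIMIZER

### 5.1 THE FIXED-LENGTH CASE

An early branch point explains a deployed history much better than a late one, since it requires fewer chance agreements between $\beta$ and $\pi$. Most of the rollouts that reach the history are therefore about to end.

**Theorem 1 (Horizon collapse).** *Let $K\equiv k$ and $r\in[0,1]$. Let $\pi$ be a deterministic maximizer, and let $h$ be a deployed history at time $t\ge k-1$.*

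*(a) Suppose that $\beta(a|h')p(o|h',a)\le b\,q(o|h',a)$ for all $h',a,o$, where $b<1$. Then $d_i:=m_i/m_0\le b^i$, and*
$$\pi(h)\in\arg\max_a\sum_{i\ge0}\gamma^id_i\,\mathbb E_{\pi,q}[r_{t+i}\mid h,a].$$

*(b) Suppose that $q=p$ and $\beta$ is uniform. Then the value of $\pi$ from $h$, computed with discount $\gamma/A$, is within $5kA^{-k}$ of optimal for that discount.*

Longer rollouts thus make the policy more accurately optimal for a horizon of at most two steps. One might expect Algorithm 1 to correct this as its data improve. The next theorem shows that it need not.

Fix $0<\theta<1/6$ and $M=\lceil8/\theta^2\rceil$. The environment $\mathcal E_\theta$ has an observed state $x\in\{0,1\}$, with $x_0=0$. An action consists of a type, *invest* or *consume*, and a label in $\{1,\ldots,M\}$. Labels have no physical effect:
$$x_{t+1}=\mathbf 1\{\text{invest at }t\},\qquad r_t=x_t+\gamma\theta\,\mathbf 1\{\text{consume at }t\}.\tag{2}$$
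Always investing is optimal and earns $\gamma H$.

**Theorem 2 (No data policy prevents collapse).** *In $\mathcal E_\theta$, let $q=p$ and $K\equiv k\ge3$. For every $\gamma$ and every data policy:*

*(a) Every maximizer among stationary Markov policies has zero regret.*

*(b) Every maximizer among meta-policies, when deployed, almost surely consumes at all times $t\ge2k-2$. Hence*
$$R(\pi)/R(\pi^*)\le1-(1-\theta)\gamma^{2k-2}.$$

This bound tends to $\theta$ as $\gamma\to1$. The maximizer marks its own trajectory with actions that are unlikely under $\beta$, and can do so even if $\beta$ is almost optimal. A fixed terminal critic with error $\eta$ can still leave regret of order $\eta H$, for every $k$ (A.4).

### 5.2 THE RANDOM-LENGTH CASE

For any length distribution, define
$$Y_t=\frac1{W_t}\sum_{s=0}^tA^{-s}w_{t-s},\qquad \Lambda=\sum_{t\ge0}\gamma^{t+1}\Big(1-\frac{Y_{t+1}}{Y_t}\Big).$$

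**Theorem 3 (Worst-case regret of every length distribution).** *Let $q=p$ and let $\beta$ be uniform. In every environment, every maximizer satisfies*
$$\mathrm{Reg}(\pi)\le(9+32\Lambda)D.$$
*Conversely, there is an environment with $A$ actions and $D\le2$ in which every maximizer has regret exactly $\Lambda$.*

We always have $\Lambda\ge\gamma/4$. For $\gamma\ge1/2$, the two bounds therefore agree up to an absolute factor.

To apply the theorem, consider the heavy-tailed distribution
$$w^\circ_j=\frac1{(j+1)\log_2^2(j+2)},\qquad \mathbb EK=\sum_jw_j^\circ<2.\tag{3}$$

**Corollary 1.** *Let $H\ge2$.*

*(a) If $K\equiv k$, then $\Lambda\ge(1-1/A)\gamma^kH$.*

*(b) For fixed $A$ and any fixed distribution with an exponentially decaying tail, $\Lambda=\Theta(H)$.*

*(c) For every distribution, $\Lambda\ge\dfrac{3\ln(H/4)}{16\ln(2A)}$.*

*(d) For $w^\circ$, $\Lambda\le\ln(2H^3)$.*

For fixed $A$, rollouts of mean length below two are thus as good in order as rollouts of any length. Markov policies cannot obtain this benefit.

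**Theorem 4.** *For every length distribution of finite mean $k$, there is an MDP with two states, two actions and $D\le4$ with the following property. For $q=p$ and every data policy, every maximizer among Markov policies has regret $\gamma H/(3k)$. This holds whether or not they may depend on time.*

## 6 META-POLICY OPTIMIZATION WITH HEAVY-TAILED ROLLOUTS

We propose to run Algorithm 1 with the distribution (3). It needs no tuning to the discount, the environment or the data. Under (3), a rollout that has lasted a long time is likely to continue for a comparable time. The inference that caused the collapse now favours long-term planning.

The guarantee extends to arbitrary data policies and inaccurate models. Define the model error along a policy by
$$\epsilon(\pi)=(1-\gamma)\,\mathbb E_{\pi,p}\sum_{t\ge0}\gamma^tD_{TV}\big(p(\cdot|h_t,a_t),q(\cdot|h_t,a_t)\big).$$

**Theorem 5.** *There is an absolute constant $C$ such that, under (3), for every environment, data policy and meta-model, every maximizer satisfies*
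$$\mathrm{Reg}(\pi)\le CD\log^4(2H)\,\big(1+H\epsilon(\pi)\big)+DH\epsilon(\pi^*).$$

The bound has no term for the distance between $\pi$ and $\beta$. In $\mathcal E_\theta$ with an exact model, changing only the length distribution reduces the regret from order $H$ to $O(\log^4H)$, at every epoch.

## 7 CONCLUSION

A meta-policy can infer where its rollout began, and this determines what the branched return trains it to do. A fixed length can make it more short-sighted than a Markov policy. A heavy tail gives it a guarantee that no Markov maximizer has at the same mean length.

These results concern exact maximizers with access to the full history. They do not cover finite samples, truncated histories, trust regions or the learned critic in the implementation of M3PO, and we report no experiments. We also leave open whether the factor $\log^4H$ in Theorem 5 can be reduced to $\log H$.

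# A APPENDICES

## A.1 RELATION TO HIRAOKA ET AL. (2021)

We follow the preprint formulation of that work, in which policies read the full history and the branched return is given by Eqs. (11)–(15). Its guarantees have the form $R(\pi)\ge J(\pi)-\text{discrepancy}$. The discrepancy includes a term of order $H^2\max_hD_{TV}(\pi,\beta)$ and is omitted from the policy objective of M3PO. Theorem 2 is consistent with those guarantees, because its maximizers are far from $\beta$. Our bounds compare the maximizer directly with $\pi^*$.

## A.2 LEMMAS

The first lemma is the usual mixed-strategy argument of Kuhn (1953).

**Lemma 1.** *A maximizer exists. Every maximizer is a mixture of deterministic maximizers.*

*Proof.* The policy space is compact in the product topology, and $J$ is continuous. Given a maximizer $\pi$, draw $\sigma(h)\sim\pi(\cdot|h)$ independently for all $h$. No trajectory visits a history twice, so every trajectory law under $\pi$ is the average of the corresponding laws under $\sigma$. Hence $\mathbb EJ(\sigma)=J(\pi)$, and $\sigma$ is almost surely a maximizer. ∎

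Both $R$ and $\epsilon$ average in the same way. We therefore take all maximizers among meta-policies to be deterministic below.

For $h$ at time $t$, put
$$G^\pi(h)=\sum_{j\ge0}c_{t+j}w_j\mathbb E_{\pi,q}[r_{t+j}|h],\qquad \rho^\pi(h)=\sup_\sigma G^\sigma(h)-G^\pi(h).$$
Since $J=\sum_h\mu(h)G^\pi(h)$, a maximizer minimizes the total loss $\sum_h\mu(h)\rho^\pi(h)$.

For deterministic $\sigma$, let $T_\sigma(h)$ consist of $h$ and all its extensions whose additional actions are chosen by $\sigma$. Let $T^+_\sigma(h)=T_\sigma(h)\setminus\{h\}$.

**Lemma 2 (Exchange).** *There is a function $g\ge0$ on histories such that, for all $h$ and deterministic $\sigma$,*
$$\sum_{T_\sigma(h)}(\mu\rho^\sigma-g)\ge0,\qquad \sum_{T^+_\sigma(h)}(\mu\rho^\sigma-g)\ge0.\tag{4}$$
*Moreover, if $\pi$ is a maximizer with masses $m_i$ at $h=h_t$, then*
$$\sum_{i\ge0}c_{t+i}m_i\big(\mathbb E_{\sigma,q}-\mathbb E_{\pi,q}\big)[r_{t+i}|h]+\sum_{T_\pi^+(h)}(\mu\rho^\pi-g)\le\sum_{T_\sigma^+(h)}\mu\rho^\sigma.\tag{5}$$

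*Proof.* Let $L(h)$ be the minimum, over deterministic policies, of the sum of $\mu\rho$ over $h$ and all its extensions. Set
$$g(h)=L(h)-\sum_{h'\text{ child of }h}L(h').$$
This is nonnegative because $\rho\ge0$.

Call $h'$ an *exit* if its parent lies in $T_\sigma(h)$ but $h'$ does not. The subtrees at the exits are disjoint and can be optimized separately. Among policies that agree with $\sigma$ on $T_\sigma(h)$, the least loss in the subtree of $h$ is therefore
$$\sum_{T_\sigma(h)}\mu\rho^\sigma+\sum_{\text{exits}}L=L(h)+\sum_{T_\sigma(h)}(\mu\rho^\sigma-g).\tag{6}$$
The equality follows by telescoping, since the sum of $L$ over histories at time $u$ is $O(\gamma^u)$. The quantity (6) is at least $L(h)$, which gives the first part of (4). Summing that inequality over the children of $h$ in $T_\sigma(h)$ gives the second.

Now replace $\pi$ in the subtree of $h$ by a policy attaining (6). Rollouts starting in this subtree gain at least
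$$\sum_{T_\pi(h)}(\mu\rho^\pi-g)-\sum_{T_\sigma(h)}(\mu\rho^\sigma-g).$$
The only other rollouts affected start at proper prefixes of $h$. Their gain, together with the term $\mu(h)(\rho^\pi(h)-\rho^\sigma(h))$ of this display, is the first sum in (5). The total gain is at most zero. Using $g\ge0$ on $T_\sigma^+(h)$ gives (5). ∎

Write $\Delta_t=V(h_t)-Q(h_t,a_t)\in[0,D]$.

**Lemma 3.** *Let $\pi$ be a maximizer, let $h=h_t$, and put $e_i=m_i/W_{t+i}$. Then*
$$\sum_{i\ge0}\gamma^ie_i\,\mathbb E_{\pi,q}[\Delta_{t+i}|h]\le2(n+1)De_0,$$
*where $n=\lceil\log_2H\rceil$. If $\beta$ is uniform, we may take $n=0$.*

*Proof.* Shift the rewards by a constant so that $V\in[0,D]$. For any policy and any nonincreasing sequence $f_i\ge0$, the Bellman equation gives, under $q$ and conditionally on $h$,
$$\sum_i\gamma^if_i\,\mathbb Er_{t+i}=f_0V(h)-\sum_i\gamma^if_i\,\mathbb E\Delta_{t+i}-B,\tag{7}$$
where $B=\sum_{i\ge1}\gamma^i(f_{i-1}-f_i)\mathbb EV(h_{t+i})\in[0,Df_0]$.

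Starting at $h$, let $\sigma$ choose an action of least $\beta$-probability for $n$ steps, and then act optimally for the model. By (7) with $f=e$, the first sum in (5) is at least
$$\gamma^t\Big(\sum_i\gamma^ie_i\mathbb E_{\pi,q}[\Delta_{t+i}|h]-(n+1)De_0\Big).$$
The second sum in (5) is nonnegative by (4).

For $h'$ at time $t+i$, apply (7) at $h'$ with $f_j=w_j/W_{t+i+j}$. This yields
$$\rho^\sigma(h')\le\gamma^ic_tD\,(1+(n-i)_+).$$
The histories of $T_\sigma(h)$ at that time have total $\mu$-mass at most $2^{-\min(i,n)}\mu(h)$. Hence the right side of (5) is at most
$$\mu(h)c_tD\,(n+2^{-n}H)\le(n+1)\mu(h)c_tD.$$
For uniform $\beta$ and $n=0$, the mass is $A^{-i}\mu(h)$, and the same final bound holds. Finally, $m_0\ge\mu(h)$, so $\mu(h)c_t\le\gamma^te_0$. ∎

## A.3 PROOF OF THEOREM 1

(a) Changing the action at $h$ alone affects only rollouts that reach $h$. Their contribution from then on is $\sum_ic_{t+i}m_i\mathbb E_{\pi,q}[r_{t+i}|h,a]$. Since $c_{t+i}=\gamma^{t+i}/k$ and $m_0>0$, this proves the maximizing property.

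At a deployed history, the hypothesis gives $\nu_{s+1}\le b\nu_s$. Since $m_i=\sum_{s=t+i-k+1}^t\nu_s$, we get $m_{i+1}\le bm_i$.

(b) Here $\nu_s$ is proportional to $A^{-s}$. Thus $\mu(h)/m_0=(A-1)/(A^k-1)$, and $d_i=(A^{k-i}-1)_+/(A^k-1)$.

Let $\sigma$ be optimal for discount $\gamma/A$. On $T_\sigma^+(h)$ we have $\rho^\sigma\le kc_t$, and this set has total mass $\mu(h)/(A-1)$. By (4) and (5),
$$\sum_i\gamma^id_i(\mathbb E_\sigma-\mathbb E_\pi)[r_{t+i}|h]\le\frac k{A^k-1}\le2kA^{-k}.$$
For $i<k$ we have $0\le A^{-i}-d_i\le A^{-k}$, and $\sum_{i\ge k}A^{-i}\le2A^{-k}$. Replacing $d_i$ by $A^{-i}$ therefore adds at most $(k+2)A^{-k}$. ∎

## A.4 PROOF OF THEOREM 2

(a) Fix a stationary Markov policy and a rollout starting at time $s$. Let $y_j$ be its probability of consuming at depth $j$. Its gain over always investing is
$$\gamma\theta c_{s+k-1}y_{k-1}-\sum_{j=0}^{k-2}(c_{s+j+1}-\gamma\theta c_{s+j})y_j.$$
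Let $z$ be the probability of consuming in state $1$. Then $y_{j+1}\ge z(1-y_j)\ge z-y_j$ and $y_{j+2}\le y_{j+1}+z$. Hence $y_{k-1}\le y_{k-3}+2y_{k-2}$.

Since $c$ is decreasing and $c_{u+1}\ge\gamma c_u/2$, the gain is at most
$$-\gamma c_{s+k-1}(1/2-3\theta)\sum_{j\le k-2}y_j\le0.$$
A maximizer must attain equality for the rollout from $x_0=0$. This forces $y_0=y_1=0$, so it invests in both states.

(b) We measure losses, including $g$, in units of $\gamma/k$. At a time $u\ge k-1$, a rollout loses

- $\gamma^u\theta$ if it invests on its last step;
- $\gamma^u(1-\theta)$ if it consumes on any earlier step.

It loses nothing otherwise. Let $h_0,h_1,\ldots$ be the deployed path, and write $\mu_v=\mu(h_v)$. This sequence is nonincreasing. The total loss along the path at time $u$ is $\gamma^u\ell_u$, where
$$\ell_u=\begin{cases}\theta\mu_{u-k+1}&\text{if the action invests},\\(1-\theta)(\mu_{u-k+2}+\cdots+\mu_u)&\text{if it consumes}.\end{cases}$$

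Fix $s\ge k-1$ and put $t=s+k-1$. A *test policy* $\sigma$ from $h_s$ uses prescribed types at times $s,\ldots,t-1$, and consumes from time $t$ onward. It always selects the label of least $\beta$-probability within the type. Along its path, $\mu_v^\sigma\le M^{s-v}\mu_s$ for $v\ge s$. With $\delta=M/(M-1)^2\le\theta^2/4$, it follows that
$$\sum_{u\ge t}\gamma^u\ell_u^\sigma\le\gamma^t\mu_s\sum_{i\ge0}\sum_{j>i}M^{-j}=\delta\gamma^t\mu_s.\tag{8}$$

**Step 1: $g$ is small.** Take the test policy that invests before time $t$. Rollouts starting on its path at time $s$ or later lose nothing before $t$. By (4) and (8),
$$g(h_s)\le\delta\gamma^{s+k-1}\mu_s\qquad(s\ge k-1).\tag{9}$$

**Step 2: the maximizer chooses unlikely actions.** We claim that $\mu_{s+1}\le\theta\mu_s/3$. Suppose not. Then $\mu_{s+1}>\mu_s/(M-1)$.

Take the test policy that copies the types of $\pi$ before time $t$. Inequality (5) becomes
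$$\sum_{u\ge s}\gamma^u\ell_u-\sum_{v>s}g(h_v)\le\sum_{u\ge s}\gamma^u\ell_u^\sigma.$$
For $s\le u<t$, we have $\ell_u^\sigma\le\ell_u$. Indeed, the types and the masses with index at most $s$ agree, while $\sum_{v>s}\mu_v^\sigma\le\mu_s/(M-1)<\mu_{s+1}$.

For $u\ge t$, either type gives $\ell_u\ge\theta\mu_{u-k+2}$. Combining these facts with (8) and (9),
$$(\theta-\delta)\sum_{v>s}\gamma^{v+k-2}\mu_v\le\delta\gamma^t\mu_s.$$
The term $v=s+1$ alone gives $\mu_{s+1}\le\delta\mu_s/(\theta-\delta)\le\theta\mu_s/3$, a contradiction.

**Step 3: the maximizer consumes.** Put $b=\theta/3$. At $h_t$, Step 2 gives $m_i\le b^im_0$. If $\pi$ invests there, the rollouts reaching $h_t$ lose at least
$$\gamma^t\theta(m_0-m_1)\ge\gamma^t\theta(1-b)m_0$$
from time $t$ onward. Change this one action to a consuming action. No other rollouts are affected, and the loss becomes at most
$$\gamma^t\Big(m_1+\sum_{i\ge1}m_i\Big)\le\gamma^t\frac{2b}{1-b}m_0.$$
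This is strictly smaller because $(1-b)^2>2/3$. Hence $\pi$ consumes at every $t\ge2k-2$. A consumption at time $t$ costs $\gamma^{t+1}(1-\theta)$ in true return, which gives the stated ratio. ∎

**Terminal critics.** Let $0<\eta\le1$, and replace $\theta$ in (2) by $1-\eta+\eta\theta$, keeping $M$ unchanged. Give each rollout from time $s$ the additional payoff $c_{s+k}\hat V(x_{s+k})$, where $\hat V(x)=(1-\eta)x+\gamma H$. This critic is within $\eta$ of $V$. Both entries in the list of losses above are multiplied by $\eta$, and the exchange argument is unchanged. Every maximizer thus has regret at least $\eta(1-\theta)\gamma^{2k-1}H$.

## A.5 PROOFS OF THEOREM 3 AND COROLLARY 1

Put $S_t=W_tY_t$ and $\theta_t=Y_{t+1}/Y_t$. With $W_j=0$ for $j<0$, summation by parts gives
$$Y_t=(1-1/A)\sum_{s\ge0}A^{-s}\Big(1-\frac{W_{t-s-1}}{W_t}\Big).$$
The ratios $W_u/W_{u+1}$ are nondecreasing in $u$, so $Y_t$ is nonincreasing. Also, $S_{t+1}=w_{t+1}+S_t/A$ and $W_{t+1}\le2W_t$. Finally,
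$$w_{t-s}/W_t\le1/(t-s+1)\le(s+1)/(t+1).$$
Together these give
$$Y_0=1,\qquad\frac1{2A}\le\theta_t\le1,\qquad Y_t\le\frac4{t+1}.\tag{10}$$
Since $\theta_0=(w_1+1/A)/(1+w_1)\le3/4$, we also have $\Lambda\ge\gamma/4$.

**Upper bound.** Because $q=p$, the regret is $\sum_t\gamma^t\mathbb E\Delta_t$. Consider a deployed history at time $t\ge1$. After division by a factor independent of $i$, we have $m_0=S_t$ and
$$m_i=S_{t+i}-\sum_{s=t+1}^{t+i}A^{-s}w_{t+i-s}.$$
In the subtracted sum, all weights are at most $w_1$, except for at most one weight $w_0=1$. The sum is therefore at most
$$A^{-t}\Big(\frac{w_1}{A-1}+\frac{1-w_1}A\Big)\le A^{-t}\frac{1+w_1}2\le\frac{S_t}2.$$
Thus $e_i/e_0\ge Y_{t+i}/Y_t-1/2$.

Set $t_1=1$, and let $t_{l+1}$ be the first time at which $Y_t<\frac34Y_{t_l}$. Within the block $[t_l,t_{l+1})$, the ratios $e_i/e_0$ at its start are at least $1/4$. By Lemma 3, the block contributes at most $8D\gamma^{t_l}$ to the regret.

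Within each block, $\sum_u(1-\theta_u)\ge1-\prod_u\theta_u>1/4$. Hence $\sum_{l\ge2}\gamma^{t_l}\le4\Lambda$. Time zero contributes at most $D$, and the first block at most $8D$. The upper bound follows.

**Lower bound.** Use (2) with $\theta_t$ in place of $\theta$, one consuming action and $A-1$ investing actions. The time index can be kept in a countable hidden state. Here
$$Q(h_t,a)=x_t+\gamma H-\gamma(1-\theta_t)\mathbf 1\{\text{consume}\},$$
so $D\le2$.

Credit each reward to the action that caused it. Up to a constant, $J$ is then a sum over the histories with $\mu(h)>0$. The term for $h=h_t$ is
$$c_{t+1}m_1\ \text{ if }\pi(h)\text{ invests},\qquad\gamma\theta_tc_tm_0\ \text{ if }\pi(h)\text{ consumes}.\tag{11}$$

Let $\kappa(h)$ be the number of consecutive most recent actions in $h$ that agree with $\pi$. Then $\nu_s=A^{-s}\mathbf 1\{s\ge t-\kappa(h)\}$, so both terms in (11) depend only on $(t,\kappa)$. Each history has one child with count $\kappa+1$ and $A-1$ children with count zero. The number of histories with a given $(t,\kappa)$ is therefore independent of $\pi$. Consequently, $\pi$ is a maximizer exactly when it always selects a largest term in (11).

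On the deployed path, $m_0=S_t$ and $m_1<S_{t+1}$. Thus
$$c_{t+1}m_1<\gamma^{t+1}Y_{t+1}=\gamma\theta_tc_tm_0.$$
The maximizer always consumes, and its regret is $\Lambda$. ∎

The criterion (11) also verifies the example in Section 1. Take $A=2$, $K\equiv k\ge2$ and consumption reward $\gamma/2$. When $\kappa<k-1$, we have $m_1=m_0$ and investing is optimal. Otherwise $m_1<m_0/2$ and consuming is optimal.

**Proof of Corollary 1.** For (a), note that $\theta_t=1/A$ when $t\ge k-1$.

For (b) and (c), concavity of $1-e^{-x}$ and (10) give $1-\theta_t\ge\frac{3}{4\ln(2A)}\ln(1/\theta_t)$. With $T=\lfloor H\rfloor$, we have $\gamma^T\ge1/4$, so
$$\Lambda\ge\frac{3\ln(1/Y_T)}{16\ln(2A)}.$$
Now (c) follows from (10). If $w_j\le C_0\lambda^j$ with $\lambda<1$, then $Y_T\le C_0(T+1)\max(\lambda,1/A)^T$. Together with $\Lambda\le H$, this proves (b).

For (d), first note that
$$\sum_jw_j^\circ\le1+\frac15+\int_2^\infty\frac{dx}{x\log_2^2x}=\frac65+\ln2<2.$$
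Thus $Y_t\ge w_t^\circ/2\ge(t+1)^{-3}/2$. Summation by parts and Jensen's inequality give
$$\Lambda\le\sum_t\gamma^{t+1}\ln\frac{Y_t}{Y_{t+1}}=(1-\gamma)\sum_t\gamma^t\ln\frac1{Y_t}\le\ln(2H^3).\qquad∎$$

## A.6 PROOF OF THEOREM 4

Let $x_0$ be uniform on $\{0,1\}$. The next state is $1$ with probability $2/3$ after investing and $1/3$ after consuming. The reward is $3x+\gamma\theta\mathbf 1\{\text{consume}\}$, where $\theta=1-1/(3k)$. Always investing is optimal, and $D\le4$.

For a Markov policy, put $y_t=\pi_t(\text{invest}|0)+\pi_t(\text{invest}|1)$. For every branch time, each state has probability in $[1/3,2/3]$ at time $t$. The probability of investing is therefore in $[y_t/3,2y_t/3]$.

At time $t$ and depth $j$, the gain in $J$ from investing instead of consuming is
$$\gamma^{t+1}\Big[(1-\theta)\frac{w_j}{W_t}-\Big(\frac{w_j}{W_t}-\frac{w_{j+1}}{W_{t+1}}\Big)\Big].$$
The differences in the inner parentheses are nonnegative. Their sum over $0\le j\le t$ is $1/W_{t+1}\ge1/k$. Hence
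$$J(\pi)-J(\text{always consume})\le\sum_t\gamma^{t+1}y_t\Big(\frac2{9k}-\frac1{3k}\Big).$$
The unique Markov maximizer always consumes. Its regret is $\gamma(1-\theta)H$. ∎

## A.7 PROOF OF THEOREM 5

Write $w=w^\circ$. We use $W_t<2$ and
$$w_{j+i}\ge w_{2j+1}\ge w_j/8\qquad(0\le i\le j+1),\tag{12}$$
which follows from $2j+3\le(j+2)^2$.

**Step 1: reduction to model gaps.** For any policy $\sigma$, the model's Bellman equation telescopes along real trajectories to give
$$\Big|R(\sigma)-\mathbb EV(h_0)+\mathbb E_{\sigma,p}\sum_t\gamma^t\Delta_t\Big|\le DH\epsilon(\sigma).$$
Applying this to $\pi$ and $\pi^*$ yields
$$\mathrm{Reg}(\pi)\le\mathbb E_{\pi,p}\sum_t\gamma^t\Delta_t+DH\big(\epsilon(\pi)+\epsilon(\pi^*)\big).\tag{13}$$

**Step 2: phases in which the model is accurate.** Along deployment, put
$$z_u=\frac{q(o_{u+1}|h_u,a_u)}{p(o_{u+1}|h_u,a_u)},\qquad Z_{s,t}=\prod_{u=s}^{t-1}z_u.$$
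Let $\tau_0=0$. Let $\tau_{l+1}$ be the first $t>\tau_l$ with $Z_{\tau_l,t}\notin[1/2,2]$, or infinity if there is none. We call $[\tau_l,\tau_{l+1})$ a phase.

Put $y_u=\min(1,|z_u-1|)$. Its conditional mean given $(h_u,a_u)$ is at most twice the total variation error there. In a completed phase, $\sum y_u\ge1/2$. Otherwise the product of its $z_u$ would lie in $[1-\sum y_u,\,e^{\sum y_u}]\subset[1/2,2]$. Therefore
$$\mathbb E\sum_l\gamma^{\tau_l}\le1+2\,\mathbb E\sum_u\gamma^uy_u\le1+4H\epsilon(\pi).\tag{14}$$

**Step 3: one block of a phase.** Consider a phase starting at $\tau$. For $j\ge0$, its $j$-th block starts at $t=\tau+N-1$ and has length $N=2^j$. Condition on a history $h_t$ at which the phase has not ended, and let $0\le i<N$.

Put $P_s=\prod_{u<s}\beta(a_u|h_u)$. For $\tau\le s\le t$, we have $\nu_s=\xi P_s/Z_{\tau,s}$, where $\xi>0$ does not depend on $s$. Also $Z_{\tau,s}\in[1/2,2]$. As functions of $s$, $P_s$ is nonincreasing and $w_{t-s}$ is nondecreasing. Chebyshev's sum inequality gives
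$$\sum_{s=\tau}^t\nu_sw_{t-s}\le\frac{4\xi}N\sum_{s=\tau}^tP_s.$$
On the other hand,
$$\sum_{s=\tau}^t\nu_sw_{t+i-s}\ge\frac\xi2w_{2N-2}\sum_{s=\tau}^tP_s\ge\frac\xi{4N(j+1)^2}\sum_{s=\tau}^tP_s.$$
For $s<\tau$, (12) gives $w_{t+i-s}\ge w_{t-s}/8$. Combining the two ranges of $s$, and using $W_t/W_{t+i}\ge1/2$, we obtain
$$e_i/e_0\ge\frac1{32(j+1)^2}.$$
Lemma 3 now gives
$$\sum_{i<N}\gamma^i\,\mathbb E_{\pi,q}[\Delta_{t+i}|h_t]\le64(j+1)^2(n+1)D.$$

If $t+i$ is still in the phase, then $Z_{t,t+i}\ge1/4$. Each such continuation is at most four times as likely under $p$ as under $q$. The part of the block inside the phase therefore contributes at most
$$256(j+1)^2(n+1)D\,\gamma^{\tau+2^j-1}$$
to the conditional expectation of $\sum_u\gamma^u\Delta_u$ under $p$.

**Step 4: summation.** We have $\sum_j(j+1)^2\gamma^{2^j-1}=O((n+1)^3)$, because $\gamma^{2^{n+l}-1}\le e^{-2^{l-1}}$ for $l\ge1$. Summing over blocks and using (14),
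$$\mathbb E_{\pi,p}\sum_t\gamma^t\Delta_t=O\big(D(n+1)^4(1+H\epsilon(\pi))\big),$$
with an absolute constant. Substitution into (13) completes the proof. ∎
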